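# A Short Proof of the Synthesis Theorem for Bounded-Time Nonblocking Supervisory Control of Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu, Gou, Zhu and Cai recently studied the supervision of a finite-state timed discrete-event system in which each of finitely many tasks has a deadline. Their synthesis theorem has two parts. The supremal controllable and bounded-time completable sublanguage, if nonempty, yields a maximally permissive supervisor; and for regular specifications, a fixpoint algorithm computes this sublanguage. We give a short, self-contained proof. Existence of the supremum, termination and correctness of the iteration all follow from one observation: a language keeps each required property when it is enlarged to all specification strings that stay within the states it visits in a fixed counter automaton. One counter update in the original subroutine must be corrected, and we show that the algorithmic statement fails without this correction.

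## I. Introduction

In supervisory control of timed discrete-event systems (TDES) [1], [2], marker states stand for completed tasks, and the event $tick$ stands for the passage of a time unit. A nonblocking supervisor keeps completion possible but sets no deadline. Bounds on the number of steps were studied for untimed systems in [3]. Zhang, Wu, Gou, Zhu and Cai [4] bounded the number of ticks instead, and posed the *bounded-time nonblocking supervisory control problem* (BTNSCP).

Their main result identifies the maximally permissive solution and computes it by a fixpoint iteration [4, Theorems 4 and 5]. The argument has several separate stages. Closure under union is proved by cases. A single-task subroutine is verified by an induction over its update rules [4, Theorem 3]. For the two final theorems, including termination, the reader is sent to the untimed arguments of [3].

Here we record only the set of states that a language visits in one fixed counter automaton. If the specification is regular, these sets are finite after one round of the iteration, so some round leaves the set unchanged. Every required property is then witnessed by a language visiting exactly that set. It follows that the largest language staying inside the set has all the properties at once.

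Several ingredients are known. Counter products are used in [3], [4], and in reductions of games to safety games [5], [6]. Treating the deadlines first and the strong nonblockingness of [7] afterwards is suggested, though not carried out, in [4, Section III]; Proposition 1 below expresses that separation. Proving convergence by means of a fixed finite state set goes back to Wonham and Ramadge [8], and iterations of several supremal operators are studied in [9]. Exchanging continuations of strings that reach the same state is the familiar Myhill–Nerode argument. What we add is Proposition 2 and its use for both existence and termination.

Compared with the argument printed in [4], this paper offers the following.

- One proposition replaces the union-closure arguments and also gives termination. The automata built in successive rounds never have to be compared.
- The single-task subroutine is verified through a closed formula. We also correct one of its counter updates, without which Theorems 3 and 5 of [4] are false as printed (Example 2).
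- Theorems 1–3 below establish Theorems 3–5 of [4], with that correction and an explicit bound on the number of rounds. They use no result of [3] or [4], and the plant need not be nonblocking or activity-loop-free. As in [4], the algorithms take a regular specification, and the iteration calls the standard routine for supremal controllable sublanguages.

Sections II and III fix the setting. Section IV proves the two propositions and treats a single task. Section V proves the synthesis theorem, and Section VI concludes.

## II. Preliminaries and Motivating Example

### A. Nonblocking Supervisory Control of TDES

The plant is a finite deterministic automaton $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ over $\Sigma=\Sigma_{act}\,\dot\cup\,\{tick\}$, with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. The uncontrollable and the forcible events form subsets $\Sigma_{uc},\Sigma_{for}\subseteq\Sigma_{act}$.

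We write $s\le w$ if $s$ is a prefix of $w$, and $s<w$ if it is a proper prefix. The prefix closure of a language $H$ is $\overline H$, and $\#t$ is the number of ticks in $t$. Put
$$Elig_{\mathbf G}(s)=\{\sigma\in\Sigma\mid s\sigma\in L(\mathbf G)\},\qquad Elig_H(s)=\{\sigma\in\Sigma\mid s\sigma\in\overline H\}.$$

Call $\gamma\subseteq Elig_{\mathbf G}(s)$ *admissible at $s$* if

1. $\gamma\supseteq Elig_{\mathbf G}(s)\cap\Sigma_{uc}$, and
2. $\gamma$ meets $\Sigma_{for}\cup\{tick\}$ whenever $tick\in Elig_{\mathbf G}(s)$.

Admissibility depends on $s$ only through $\delta(q_0,s)$, and it is preserved when $\gamma$ is enlarged within $Elig_{\mathbf G}(s)$. A language $H\subseteq L_m(\mathbf G)$ is *controllable* if $Elig_H(s)$ is admissible at every $s\in\overline H$. This is the usual two-case definition, reworded.

A *supervisory control* is a map $V:L(\mathbf G)\to2^\Sigma$ such that, for every $s$, $V(s)\supseteq\Sigma_{uc}$ and $V(s)\cap Elig_{\mathbf G}(s)$ is admissible at $s$. (The rule that only forcible events preempt $tick$ belongs to the framework of [1], [2]. In [4] it is described in words and is needed for Theorem 1 there.)

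The language $L(V/\mathbf G)$ is generated from $\epsilon$ by allowing, after $s$, the events in $V(s)\cap Elig_{\mathbf G}(s)$. For a given $K\subseteq L_m(\mathbf G)$, the marked behavior is $L_m(V/\mathbf G)=K\cap L(V/\mathbf G)$. The control is *nonblocking* if $\overline{L_m(V/\mathbf G)}=L(V/\mathbf G)$.

The standard routine SC [1], [2, Chapter 9] takes a finite automaton marking $H\subseteq L_m(\mathbf G)$. It returns a finite automaton marking $\sup\mathcal C(H)$, the largest controllable sublanguage of $H$.

### B. Motivating Example

Closure under union and regularity do not by themselves make a fixpoint iteration stop.

**Example 1.** For $H\subseteq a^*$, consider the two properties
$$(\forall k\ge0)\ \ a^{2k+1}\in H\Rightarrow a^{2k}\in H,\qquad\quad(\forall k\ge0)\ \ a^{2k+2}\in H\Rightarrow a^{2k+1}\in H.$$
Both are closed under union, and both supremal operators preserve regularity. Applied alternately to $aa^*$, the operators remove $a$, then $a^2$, then $a^3$, and so on forever. $\diamond$

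We shall therefore prove a stronger closure property, which gives existence and termination together.

## III. Bounded-Time Nonblocking Supervisory Control Problem Formulation

The notions in this section are those of [4]. Let $\mathcal I=\{1,\dots,r\}$ with $r\ge1$. Let $\{Q_{m,i}\mid i\in\mathcal I\}$ be a cover of $Q_m$ by subsets, and let $N_i$ be a positive integer for each $i$. Write $L_{m,i}$ for the set of strings leading $\mathbf G$ from $q_0$ into $Q_{m,i}$. For $H\subseteq L_m(\mathbf G)$ and $s\in\overline H$, the first completions of task $i$ form the set
$$M_{H,i}(s)=\{t\mid st\in H\cap L_{m,i},\ \text{ and } st'\notin H\cap L_{m,i}\text{ for all }t'<t\}.$$

**Definition 1.** The language $H$ is *$i$-completable* if, for every $s\in\overline H$, the set $M_{H,i}(s)$ is nonempty and each of its members has at most $N_i$ ticks. It is *bounded-time completable* if it is $i$-completable for all $i\in\mathcal I$.

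**Definition 2.** A supervisory control $V$ is *bounded-time nonblocking* if it is nonblocking and $L_m(V/\mathbf G)$ is bounded-time completable.

**BTNSCP.** *Given $E\subseteq\Sigma^*$, put $K=E\cap L_m(\mathbf G)$. Find a supervisory control $V$ that is*

- *safe: $L_m(V/\mathbf G)\subseteq K$;*
- *bounded-time nonblocking;*
- *maximally permissive: $L_m(V'/\mathbf G)\subseteq L_m(V/\mathbf G)$ for every safe, bounded-time nonblocking $V'$.*

From now on $K\subseteq L_m(\mathbf G)$ is fixed but arbitrary, and $K_i=K\cap L_{m,i}$. Note that $H\cap L_{m,i}=H\cap K_i$ whenever $H\subseteq K$.

## IV. Supremal Sublanguages and Their Computation

### A. Supremal Sublanguages

The time spent waiting for task $i$ at the end of a string $s$ is
$$d_i(s)=\max\{\#t\mid s=ut,\ \text{ and } ut'\notin K_i\text{ for all }t'<t\}.\tag{1}$$
The choice $t=\epsilon$ always qualifies. Splitting off the last event gives
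$$d_i(\epsilon)=0,\qquad d_i(s\sigma)=\begin{cases}0&\text{if }s\in K_i,\\ d_i(s)+\#\sigma&\text{if }s\notin K_i.\end{cases}\tag{2}$$
These counters refer to $K$, whichever sublanguage is under discussion.

**Proposition 1.** *If $H\subseteq K$ is $i$-completable, then*

*(a) every $s\in\overline H$ is a prefix of a string in $H\cap K_i$;*

*(b) $d_i(s)\le N_i$ for every $s\in\overline H$.*

*Conversely, if $H=K\cap P$ with $P$ prefix-closed, then (a) and (b) imply that $H$ is $i$-completable.*

*Proof.* Condition (a) says exactly that every $M_{H,i}(s)$ is nonempty.

Let $H$ be $i$-completable and $s\in\overline H$. Choose $s=ut$ attaining the maximum in (1), and choose $v\in M_{H,i}(s)$. Then $tv\in M_{H,i}(u)$, so $d_i(s)=\#t\le\#(tv)\le N_i$.

For the converse, let $t\in M_{H,i}(s)$. For $t'<t$, the string $st'$ lies in $P$ but not in $H\cap K_i=P\cap K_i$, so $st'\notin K_i$. By (1) and (b), $\#t\le d_i(st)\le N_i$. $\blacksquare$

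Fix a trim deterministic automaton $(X,\Sigma,\xi,x_0,X_m)$ marking $K$. The set $X$ may be infinite; we take it finite when $K$ is regular. The *profile* of $s\in\overline K$ is its state in the product with the plant and the counters:
$$z(s)=\big(\delta(q_0,s),\ \xi(x_0,s),\ d_1(s),\dots,d_r(s)\big).$$
The profile determines whether $s$ belongs to $K$ and to each $K_i$. By (2), $z(s)$ and $\sigma$ therefore determine $z(s\sigma)$. Hence
$$z(s)=z(u)\ \text{ and }\ ut\in\overline K\quad\Longrightarrow\quad st\in\overline K\ \text{ and }\ z(st)=z(ut).\tag{3}$$

For $H\subseteq K$, let $Z(H)=\{z(s)\mid s\in\overline H\}$ be the set of profiles it visits. For a set $Y$ of profiles, put
$$P[Y]=\{s\in\overline K\mid z(s')\in Y\text{ for all }s'\le s\},\qquad K[Y]=K\cap P[Y].$$
Then $P[Y]$ is prefix-closed, and $H\subseteq K[Y]$ if and only if $Z(H)\subseteq Y$. The next statement is the key step.

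**Proposition 2.** *Let $\mathcal H$ be a family of sublanguages of $K$, and let $Y=\bigcup_{H\in\mathcal H}Z(H)$. If every member of $\mathcal H$ is controllable, so is $K[Y]$. If every member is $i$-completable, so is $K[Y]$.*

*Proof.* Put $F=K[Y]$ and let $s\in\overline F$. Since $z(s)\in Y$, there are $H\in\mathcal H$ and $u\in\overline H$ with $z(u)=z(s)$. We have
$$ut\in H\ \Longrightarrow\ st\in F.\tag{4}$$
Indeed, the prefixes of $s$ have profiles in $Y$. By (3), $z(st')=z(ut')\in Z(H)\subseteq Y$ for all $t'\le t$. Finally, $st\in K$ because it has the same profile as $ut$.

Suppose the members of $\mathcal H$ are controllable. The strings $s$ and $u$ reach the same plant state, and $Elig_F(s)\supseteq Elig_H(u)$ by (4). Thus $Elig_F(s)$ is admissible at $s$.

Suppose they are $i$-completable. By Proposition 1, $d_i(s)=d_i(u)\le N_i$, and $ut\in H\cap K_i$ for some $t$. Then $st\in F\cap K_i$ by (3) and (4). So $F$ satisfies (a) and (b), and the converse part of Proposition 1 applies. $\blacksquare$

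Now choose any of the $r+1$ properties "controllable" and "$i$-completable", and let $\mathcal H$ consist of all sublanguages of $K$ having the chosen ones. Then $K[Y]$ belongs to $\mathcal H$ and contains every member, so it is the largest. In particular, there exist

- a largest $i$-completable sublanguage, written $\sup\mathcal{BTC}_i(K)$;
- a largest controllable and bounded-time completable sublanguage, written $K^\uparrow$.

The second is denoted $\sup\mathcal{CBTC}(K,\{(Q_{m,i},N_i)\mid i\in\mathcal I\})$ in [4]. It is the intersection of $K$ with a prefix-closed language, so
$$K^\uparrow=K\cap\overline{K^\uparrow}.\tag{5}$$

### B. Automaton-Based Computation of $\sup\mathcal{BTC}_i(K)$

The following is Algorithm 1 of [4], with the search order left free and one update corrected.

> **Algorithm 1.** *Input:* $\mathbf G$, a regular $K\subseteq L_m(\mathbf G)$, and $(Q_{m,i},N_i)$.
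>
> **Step 1.** If $K_i=\emptyset$, output $\emptyset$. Otherwise build a finite deterministic automaton $(X_i,\Sigma,\xi_i,x_{i,0},X_{i,m})$ marking $K_i$.
>
> **Step 2.** By graph search from $(x_{i,0},0)$, generate an automaton on $X_i\times\{0,\dots,N_i\}$ with marker set $X_{i,m}\times\{0\}$. At $(x,d)$, for each $\sigma$ such that $x'=\xi_i(x,\sigma)$ is defined:
> - put $e=0$ if $x\in X_{i,m}$, and $e=d+\#\sigma$ otherwise;
> - if $e\le N_i$, add a $\sigma$-transition, leading to $(x',0)$ if $x'\in X_{i,m}$ and to $(x',e)$ otherwise.
>
> **Step 3.** Trim this automaton, and output the intersection of its closed behavior with $K$.

The only change concerns a $tick$ from an unmarked $x$ to a marked $x'$. Step 5.1 in [4] sends it to $(x',d+1)$ instead of $(x',0)$. If there is no such transition, the two versions agree. In general the change is needed.

**Example 2.** Let $\mathbf G$ be a single marked state with a $tick$ self-loop. Take $r=N_1=1$ and $K=\{tick^k\mid k\ge1\}$. Then $K$ is controllable and $1$-completable. The printed algorithm sends the first tick to a pair $(x',1)$ with $x'$ marked. This pair is not a marker state. It also gets no outgoing transition, since Step 4.1 in [4] attaches transitions only to $(x',0)$. Trimming thus yields $\emptyset$ instead of $K$. $\diamond$

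**Theorem 1.** *For regular $K\subseteq L_m(\mathbf G)$, Algorithm 1 outputs the regular language*
$$\sup\mathcal{BTC}_i(K)=K\cap\overline T,\qquad\text{where }\ T=\{w\in K_i\mid d_i(s)\le N_i\text{ for all }s\le w\}.$$

*Proof.* The rule for $e$ is recursion (2). The stored counter differs from $e$ only at marker states, where the rule ignores it. So the automaton of Step 2 marks $T$, and the output is $F=K\cap\overline T$.

Since $T\subseteq F\cap K_i$ and $\overline F=\overline T$, Proposition 1 shows that $F$ is $i$-completable. If $H\subseteq K$ is $i$-completable, then $H\subseteq\overline{H\cap K_i}$ by (a), and $H\cap K_i\subseteq T$ by (b). Hence $H\subseteq F$. $\blacksquare$

## V. Maximally Permissive Bounded-Time Nonblocking Supervisory Control

We come to the two parts of the synthesis theorem. The first holds for every specification, regular or not.

**Theorem 2.** *If $K^\uparrow\ne\emptyset$, there is a nonblocking supervisory control with marked behavior $K^\uparrow$, and every such control solves the BTNSCP. If $K^\uparrow=\emptyset$, the BTNSCP has no solution.*

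*Proof.* Let $V'$ be safe and bounded-time nonblocking, and put $H=L_m(V'/\mathbf G)$. Then $\overline H=L(V'/\mathbf G)$. So $H\neq\emptyset$, and $Elig_H(s)=V'(s)\cap Elig_{\mathbf G}(s)$ is admissible at every $s\in\overline H$. Thus $H$ is controllable as well as bounded-time completable, and $\emptyset\ne H\subseteq K^\uparrow$.

It remains to realize $K^\uparrow$ when it is nonempty. Put $V(s)=\Sigma_{uc}\cup Elig_{K^\uparrow}(s)$ for $s\in\overline{K^\uparrow}$, and $V(s)=\Sigma$ elsewhere. By controllability, $V(s)\cap Elig_{\mathbf G}(s)=Elig_{K^\uparrow}(s)$ on $\overline{K^\uparrow}$. Hence $V$ is a supervisory control with $L(V/\mathbf G)=\overline{K^\uparrow}$, and (5) gives $L_m(V/\mathbf G)=K^\uparrow$. $\blacksquare$

The second part concerns the iteration of [4, Algorithm 2].

> **Algorithm 2.** *Input:* $\mathbf G$, a regular $K\subseteq L_m(\mathbf G)$, and $\{(Q_{m,i},N_i)\mid i\in\mathcal I\}$.
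>
> **Step 1.** Put $K^1=K$ and $j=1$.
>
> **Step 2.** Put $H_0^j=K^j$. For $i=1,\dots,r$, compute $H_i^j=\sup\mathcal{BTC}_i(H_{i-1}^j)$ by Algorithm 1.
>
> **Step 3.** Compute $K^{j+1}=\sup\mathcal C(H_r^j)$ by SC.
>
> **Step 4.** If $K^{j+1}=K^j$, output this language. Otherwise increase $j$ and start a new round at Step 2.

**Theorem 3.** *Let $K$ be regular, and put $n=|Q|\,|X|\prod_{i\in\mathcal I}(N_i+1)$. Algorithm 2, using Algorithm 1 as stated above, stops within $n+2$ rounds and outputs $K^\uparrow$.*

*Proof.* Each round is a finite computation on regular languages. Every language computed contains $K^\uparrow$, because each step keeps the largest sublanguage with a property that $K^\uparrow$ has.

Ignore the stopping test for the moment, and put $Y_j=Z(K^j)$. These sets decrease. For each $i$ we have $K^2\subseteq H_i^1$, so $d_i\le N_i$ on $\overline{K^2}$ by Proposition 1. Hence $|Y_2|\le n$, and $Y_{j+1}=Y_j$ for some $j\le n+2$.

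Take any $j$ with $Y_{j+1}=Y_j$. Each of the languages $H_1^j,\dots,H_r^j,K^{j+1}$ lies between $K^{j+1}$ and $K^j$, so each visits exactly $Y_j$. Apply Proposition 2 to each of them as a one-member family. This shows that the single language $K[Y_j]$ is $i$-completable for every $i$ and is controllable. Consequently
$$K^\uparrow\subseteq K^{j+1}\subseteq K^j\subseteq K[Y_j]\subseteq K^\uparrow.\tag{6}$$

The stopping test therefore succeeds within $n+2$ rounds. Whenever it succeeds we have $Y_{j+1}=Y_j$, so the output is $K^\uparrow$ by (6). $\blacksquare$

This completes the proof of the synthesis theorem.

Apart from its theorems, [4] gives a quadratic running-time estimate for computing $K^\uparrow$. The plants there are *activity-loop-free*: every cycle contains a tick. For such plants the usual deletion procedure for safety games (cf. [5], [6]) can replace the iteration. We record this as a supplement; nothing above depends on it.

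**Proposition 3.** *If $K$ is regular and $\mathbf G$ is activity-loop-free, an automaton marking $K^\uparrow$ can be computed in $O(rn|\Sigma|)$ operations.*

*Proof.* Assume $K\ne\emptyset$. Generate the graph of profiles reachable from $z(\epsilon)$ without any $d_i$ exceeding $N_i$. For a profile $y=z(s)$, let $\gamma(y)$ be the set of events leading to profiles still present. Repeatedly delete any $y$ for which

- $\gamma(y)$ is not admissible at $s$, or
- $\gamma(y)=\emptyset$ and $s\notin\bigcap_iK_i$.

Let $W$ be the set that remains. We claim that $K^\uparrow=K[W]$.

By Proposition 1, all of $Z(K^\uparrow)$ is present initially. As long as this is so, $\gamma(z(s))\supseteq Elig_{K^\uparrow}(s)$ for $s\in\overline{K^\uparrow}$. The latter set is admissible, and by (a) it is nonempty unless $s\in\bigcap_iK_i$. So no member of $Z(K^\uparrow)$ is deleted, and $K^\uparrow\subseteq K[W]$.

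Conversely, fix $s\in P[W]$ and $i\in\mathcal I$. Consider the strings $t$ with $st\in P[W]$ and $st'\notin K_i$ for all $t'<t$; one of them is $\epsilon$. They satisfy $\#t\le d_i(st)\le N_i$, so activity-loop-freeness bounds their length. A longest one has $st\in K_i$, since otherwise $\gamma(z(st))\neq\emptyset$ would give a longer one. Hence $\overline{K[W]}=P[W]$, and $K[W]$ satisfies (a) and (b) for every $i$. Its eligible sets are the admissible sets $\gamma(y)$. Thus $K[W]\subseteq K^\uparrow$.

The graph has at most $n|\Sigma|$ transitions and is built in $O(rn|\Sigma|)$ operations. Test every profile once. Then maintain $|\gamma(y)|$ and $|\gamma(y)\cap(\Sigma_{for}\cup\{tick\})|$, and delete at once any profile that loses an uncontrollable transition. Each transition is processed at most once more, when its target is deleted. $\blacksquare$

## VI. Conclusion

We have reproved the synthesis theorem of [4], with one necessary correction to its subroutine. Once the waiting times are part of the state, controllability and bounded-time completability pass from a language to the largest language visiting the same states. Applied to the family of all feasible languages, this fact gives the supremum. Applied to one stationary round, it shows that for regular specifications the iteration stops at that supremum.
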